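# ON THE EXISTENCE OF CONSISTENT RESAMPLING SCHEMES FOR RANDOM POLYTOPES

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $K_n$ be the convex hull of $n$ independent uniform points in an unknown convex body $K\subset\mathbb R^d$, $d\ge2$. We ask whether the distribution of a functional of $K_n$ can be recovered from the sample, at the actual sample size and without unknown centring or scaling constants. We introduce a scheme that keeps a vanishing fraction of the points and redraws the others. It is consistent in Kolmogorov distance for the missed volume, the Hausdorff distance and all face numbers, at every polytope and at every positively curved body with $C^{2,\alpha}$ boundary. Neither the type of the body nor $\alpha>0$ has to be known. For the missed volume the smoothness assumption is essentially optimal. After retuning the scheme, the Hölder condition can be replaced by any prescribed modulus of continuity. Among all positively curved $C^2$ bodies, however, every estimator of the distribution is inconsistent outside a set of the first category.

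*Keywords:* Convex hull; random polytopes; bootstrap; exchangeable pairs; Baire category

2020 Mathematics Subject Classification: Primary 62G09; Secondary 60D05; 62G20

## 1. Introduction

Let $K\subset\mathbb R^d$ ($d\ge2$) be a convex body, $F$ the uniform distribution on $K$, and $S_n=(X_1,\dots,X_n)$ an i.i.d. sample from $F$. The random polytope $K_n=\operatorname{conv}(S_n)$ is the maximum likelihood estimator of $K$. Its error is usually measured by the volume $|D_n|$ of $D_n=K\setminus K_n$ or by the Hausdorff distance $H(K,K_n)$. Other standard functionals are the numbers $f_k(K_n)$ of $k$-faces, $0\le k<d$, and the intrinsic volumes $V_j(K_n)$, $1\le j\le d$. Their distributions depend on $K$ in a complicated way, and Qi and Zarepour (2019) proposed to approximate them by resampling. We study when this is possible.

Let $G_{n,K}$ be the distribution function of one of these functionals. An estimator $\hat G_n$ is a random distribution function computed from $S_n$, possibly with auxiliary randomization. We call it *consistent at $K$* if
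$$\mathcal R_n(K):=\mathrm E_K\sup_x|\hat G_n(x)-G_{n,K}(x)|\to0 .$$
Write $\mathcal P$ for the full-dimensional polytopes, $\mathcal K^2_+$ for the bodies with $C^2$ boundary and positive Gaussian curvature, and $\mathcal K_+^{2,\alpha}$ for those in $\mathcal K^2_+$ with $C^{2,\alpha}$ boundary. The space $\mathcal K^2_+$ carries the $C^2$ topology (Appendix A). We prove three results.

1. One explicit resampling scheme is consistent for $|D_n|$, $H(K,K_n)$ and $f_k(K_n)$ at every $K\in\mathcal P\cup\bigcup_{\alpha>0}\mathcal K_+^{2,\alpha}$. At the smooth bodies it is also consistent for $V_j(K_n)$ (Theorem 5.1).
2. Every $\sigma$-compact subset of $\mathcal K^2_+$ admits a consistent scheme for $|D_n|$, $f_k(K_n)$ and $V_j(K_n)$ (Theorem 5.2).
3. For any estimator of the distribution of $|D_n|$, the bodies in $\mathcal K^2_+$ at which it is consistent form a set of the first category (Theorem 6.1).

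We use the following notation. Put
$$N=n^{(d-1)/(d+1)}\ \text{ if }K\in\mathcal K^2_+,\qquad N=(\log n)^{d-1}\ \text{ if }K\in\mathcal P .$$
This is the order of $\mathrm Ef_0(K_n)$. The support function of $K$ is $h_K$, the unit ball is $B$, and $K[\tau]=\{x\in K:\operatorname{dist}(x,\partial K)\ge\tau\}$. A *cap* is the intersection of $K$ with a half-space. For a cube $Q$, the concentric cube $r$ times as large is $rQ$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write w.h.p. for "with probability tending to 1".

## 2. Preliminaries

We use two known limit theorems.

* If $K\in\mathcal K^2_+$, then $nV_j(K_n)$ and $f_k(K_n)$ have variance at least $cN$ and are asymptotically normal after standardization. See Reitzner (2005) and Bárány et al. (2010) for the variances, and Vu (2006), Thäle et al. (2018) and Lachièze-Rey et al. (2019) for normality.
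* If $K\in\mathcal P$ and $\Pi_n$ is the hull of a Poisson process with intensity measure $nF$, the same two statements hold for $n|\Pi_n|$ and $f_k(\Pi_n)$ (Bárány and Reitzner (2010), Theorems 1.1 and 3.3).

These theorems do not solve our problem, because the centring is unknown. The mean of $n|D_n|$ has order $N$ and must be estimated with error $o(\sqrt N)$. The natural estimator uses the number of vertices, whose fluctuations have exact order $\sqrt N$. In the Poisson model with known intensity it even has minimum variance among estimators unbiased at all convex bodies, since the hull is complete and sufficient (Baldin and Reiß (2016)).

Efron's bootstrap fails for extremes and for convex hulls (Bickel and Freedman (1981), Zarepour (1999)). Qi and Zarepour (2019) draw $m$ points uniformly from $K_n$. For the Hausdorff distance in a polygon, with $m=o(n/\log n)$, this gives consistency in our sense. For smooth bodies they take $m=o(n^{2/(d+1)})$ and recover the limit law after normalizing by constants that depend on $K$, which does not provide an estimate of $G_{n,K}$. Kneip et al. (2008, 2011) give consistent bootstraps for a hull-type frontier estimator at a fixed point. Their second scheme also treats points near the boundary separately, but it smooths those points, whereas we keep them. Roycraft et al. (2023) use a coupling to justify the smoothed bootstrap for stabilizing statistics centred at their means.

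Several of our ingredients are borrowed. Exchangeable copies of the data are a standard device in testing (Besag and Clifford (1989), Barber and Janson (2022)). The Efron–Stein inequality was brought to random polytopes by Reitzner (2003). Our volume estimator is a variant of those of Gayraud (1997) and Baldin and Reiß (2016), and we use the polynomial envelopes of Hall et al. (1998). The negative result combines a sparse mixture in the manner of Ingster (1997) with a contiguity argument like that of Leeb and Pötscher (2006). Category arguments for the bootstrap appear in Putter and van Zwet (1996). In their setting it is the set of failure that has first category.

Section 3 defines the scheme, and Section 4 proves consistency under conditions on an auxiliary set. Section 5 constructs that set. Section 6 contains the negative result, and Section 7 gives two applications.

## 3. The partial resampling scheme

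**Definition 3.1.** Fix $\ell<n$ and call $X_1,\dots,X_\ell$ the *pilot*. Let $A$, the *inner set*, be a bounded Borel set of positive volume computed from the pilot. The *partial resample* $S_n^*$ keeps $X_i$ if $i\le\ell$ or $X_i\notin A$, and replaces every other $X_i$ by an independent uniform point of $A$. Put $K_n^*=\operatorname{conv}(S_n^*)$ and
$$\hat V=\frac{(n-\ell)|A|}{\max(1,\#\{i>\ell:X_i\in A\})},\qquad \hat K=\overline{\operatorname{conv}}(A\cup S_n).$$
We estimate the distributions of $|D_n|$, $H(K,K_n)$, $f_k(K_n)$ and $V_j(K_n)$ by the conditional distributions, given $S_n$, of
$$\hat V-|K_n^*|,\qquad H(\hat K,K_n^*),\qquad f_k(K_n^*),\qquad V_j(K_n^*).$$

When $A\subset K$, the retained observations are a sample from exactly the part of $K$ that $A$ misses. Hence the error in $A$ causes no bias in the resample, and only its dependence on the data has to be controlled.

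**Theorem 3.1.** *Let $K$ be any convex body, and suppose that $A\subset K$ and $F(K\setminus A)\le q$ almost surely. Then $S_n^*$ has distribution $F^n$. It can be realized together with a sample $S_n'\sim F^n$, independent of $S_n$, such that for every symmetric statistic $\phi$ with finite fourth moments,*
$$\|\phi(S_n^*)-\phi(S_n')\|_2\le2\sqrt\ell\,\|\Delta\|_2+2\sqrt n\,(2q)^{1/4}\|\Delta\|_4,\tag{3.1}$$
*where $\Delta=|\phi(S_n)-\phi(S_{n-1})|$.*

*Proof. Step 1: The coupling.* Take $S_n'=(X_1',\dots,X_n')\sim F^n$ independent of $S_n$. Given both samples, let $Z_i$ be i.i.d. uniform on $A$. For $i>\ell$ put
$$X_i^*=\begin{cases}X_i,&X_i\notin A,\\ X_i',&X_i\in A,\ X_i'\in A,\\ Z_i,&X_i\in A,\ X_i'\notin A.\end{cases}\tag{3.2}$$
Given $S_n$, this has the distribution in Definition 3.1. Given the pilot, the pairs $(X_i^*,X_i')$, $i>\ell$, are i.i.d. Their distribution agrees with $F\otimes F$ outside $A\times A$, and inside $A\times A$ it is carried by the diagonal. So each pair is exchangeable and $X_i^*\sim F$, which gives $S_n^*\sim F^n$. Also $\mathrm P(X_i^*\ne X_i')\le2q$.

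*Step 2: An Efron–Stein inequality.* Let $(Y_i,\tilde Y_i)$, $i\le m$, be independent exchangeable pairs, and let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by $\tilde Y_i$. For square-integrable $g$,
$$\mathrm E(g(Y)-g(\tilde Y))^2\le\sum_i\mathrm E(g(Y)-g(Y^{(i)}))^2.\tag{3.3}$$
Indeed, the operators $T_ig(Y)=\mathrm E(g(Y^{(i)})\mid Y)$ are commuting self-adjoint contractions. Any two such operators satisfy $(I-T)(I-T')\ge0$, that is, $I-TT'\le(I-T)+(I-T')$. By induction $I-\prod_i T_i\le\sum_i(I-T_i)$, which is (3.3).

*Step 3: Conclusion.* Let $S^\circ=(X_1,\dots,X_\ell,X'_{\ell+1},\dots,X_n')$. Applying (3.3) to the first $\ell$ coordinates gives $\mathrm E(\phi(S^\circ)-\phi(S_n'))^2\le4\ell\|\Delta\|_2^2$.

Now apply (3.3), given the pilot, to $S^\circ$ and $S_n^*$, and take expectations. Each summand compares two samples with distribution $F^n$ that share $n-1$ points and differ with probability at most $2q$. By the Cauchy–Schwarz inequality it is at most $4\|\Delta\|_4^2\sqrt{2q}$. The triangle inequality gives (3.1). $\square$

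## 4. The consistency of partial resampling

### 4.1. Conditions on the inner set

In this section $K\in\mathcal P\cup\mathcal K^2_+$. Put $r_n=n^{-1/d}$ for polytopes and $r_n=n^{-2/(d+1)}$ for smooth bodies. We consider two conditions.

**(C1)** $\ell/n\to0$, $A\subset K$ w.h.p., and $nF(K\setminus A)=o_P(N)$.

**(C2)** $\ell\log N/n\to0$, and $K[\tau]\subset A\subset K$ w.h.p. for some deterministic $\tau=o(r_n/\log N)$.

Under (C1) there is a deterministic $q=o(N/n)$ with $F(K\setminus A)\le q$ w.h.p. The exceptional events depend only on the pilot. Replacing $A$ by $K$ on them changes $\hat G_n$ with vanishing probability. In the proofs we may therefore assume that the inclusions and the bound by $q$ hold surely. We use the coupling (3.2) and write $K_n'=\operatorname{conv}(S_n')$.

### 4.2. Volumes and face numbers

**Theorem 4.1.** *Under (C1), partial resampling is consistent at $K$ for $|D_n|$ and all $f_k(K_n)$. If $K\in\mathcal K^2_+$, it is also consistent for all $V_j(K_n)$.*

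*Proof.* Let $\phi$ be $n|\cdot|$ or $f_k$, or $nV_j$ in the smooth case. Lemma B.2 gives $\mathrm E\Delta^2+\mathrm E\Delta^4\le CN/n$. By (3.1),
$$\|\phi(K_n^*)-\phi(K_n')\|_2\le C\sqrt{N\ell/n}+C(nqN)^{1/4}=o(\sqrt N).$$
Given the pilot, the number of $i>\ell$ with $X_i\notin A$ is binomial with success probability $F(K\setminus A)\le q$. Hence $n(\hat V-|K|)=O_P(\sqrt{nq})=o_P(\sqrt N)$.

Let $T^*$ be the resampled functional and $T'$ the true functional evaluated on $S_n'$, with all volumes multiplied by $n$. We have shown that $|T^*-T'|\le\delta_n\sqrt N$ w.h.p. for some $\delta_n\to0$. By Lemma B.3,
$$\sup_x\mathrm P(\{T^*\le x\}\,\triangle\,\{T'\le x\})\to0,\tag{4.1}$$
and Lemma B.4 completes the proof. $\square$

### 4.3. The Hausdorff distance

The next proof does not use a limit law for $H(K,K_n)$.

**Theorem 4.2.** *Under (C2), partial resampling is consistent at $K$ for $H(K,K_n)$.*

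*Proof.* Let $H'=H(K,K_n')$ and $H^*=H(K,K_n^*)$. Choose, measurably in $S_n'$, a unit vector $e$ with $h_K(e)-h_{K_n'}(e)=H'$. Put
$$\mathcal H=\{x:\langle x,e\rangle>h_{K_n'}(e)\},\qquad L=K\cap\mathcal H .$$
By Lemma B.1(iii), $nF(L)=O_P(\log N)$. Also $1/H'=O_P(1/r_n)$. To see this, fix a direction, one exposing a vertex if $K$ is a polytope. For $t\le1$, the cap of height $tr_n$ in that direction contains a sample point with probability at most $Ct$. Thus (C2) gives
$$nF(L)\,(\ell/n+\tau/H')\xrightarrow{P}0.\tag{4.2}$$

*Step 1: Comparison of $H^*$ and $H'$.* The closure of $L$ contains a homothetic copy of $K$ with ratio at least $cH'$, so $L$ contains a ball of radius $r=cH'$. If $\tau<r$, shrinking $L$ about the centre of this ball by the factor $1-\tau/r$ maps it into $L\cap K[\tau]$. Hence $F(L\setminus K[\tau])\le C(\tau/H')F(L)$.

By (3.2), the expected number of points of $S_n^*$ in $\mathcal H$, given $S_n'$, is for large $n$ at most
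$$\ell F(L)+nF(L\setminus K[\tau])+2F(L)\,\#\{i:X_i'\notin K[\tau]\}.$$
The last count is $O_P(n\tau)$, so this tends to 0 in probability by (4.2). Therefore $H^*\ge H'$ w.h.p. Since $H^*$ and $H'$ have the same distribution,
$$\sup_x\mathrm P(\{H^*\le x\}\,\triangle\,\{H'\le x\})\le2\mathrm P(H^*<H')\to0.\tag{4.3}$$

*Step 2: Anticoncentration.* We show that for deterministic positive $\eta=O(\tau)$,
$$\sup_x\mathrm P(x<H'\le x+\eta)\to0.\tag{4.4}$$
Choose the origin and $r_0>0$ so that $2r_0B\subset K$, and let $\sigma=\eta/r_0$. Replace each $X_i'$, independently with probability $1-(1+\sigma)^{-d}$, by a uniform point of $(1+\sigma)K\setminus K$. The hull $K''$ of the resulting sample is distributed as $(1+\sigma)K_n$. Put $H''=\max_{|v|=1}(h_K(v)-h_{K''}(v))$. Since $K_n\supset r_0B$ w.h.p.,
$$\mathrm P(H''\le x)\ge\mathrm P(H'\le x+\eta)-o(1)$$
uniformly in $x$.

Increasing the height of a cap by a factor $t$ multiplies its volume by at most $t^d$. So the expected number of new points in $\mathcal H$, given $S_n'$, is at most
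$$nF(L)\big[(1+\sigma)^d(1+C\sigma/H')^d-1\big].$$
This tends to 0 in probability by (4.2). Hence $H''\ge H'$ w.h.p., and (4.4) follows.

*Step 3: Conclusion.* We have $(1-C\tau)K\subset K[\tau]\subset\hat K\subset K$, so $|H(\hat K,K_n^*)-H^*|\le C\tau$. Together with (4.3) and (4.4), this gives (4.1) for $T^*=H(\hat K,K_n^*)$ and $T'=H'$. Apply Lemma B.4. $\square$

## 5. Construction of the inner set

Condition (C1) asks $A$ to miss much less of $K$ than $K_n$ does, although $A$ uses fewer points. In both constructions $\ell=\lfloor n/\lambda\rfloor$, where $\lambda=\lambda_n\to\infty$. If a construction does not produce a bounded set of positive volume, we take $A=K_\ell$.

### 5.1. Uniform distribution on polytopes

Let $\lambda=(\log\log n)^2$. Call a facet of $K_\ell$ *large* if its $(d-1)$-dimensional volume is at least $1/\lambda$. Define
$$A=\bigcap_e\{x:\langle x,e\rangle\le h_{K_\ell}(e)-\lambda/\ell\},$$
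where $e$ runs over the outer unit normals of the large facets.

**Lemma 5.1.** *For every $K\in\mathcal P$, this set satisfies (C1) and (C2).*

*Proof.* It suffices to show that $K[C\lambda^2/\ell]\subset A\subset K$ w.h.p.

*Step 1: The first inclusion.* Suppose $d$ points of $K$ span a simplex of area at least $1/\lambda$, and their hyperplane cuts off a cap of $F$-measure at most $v$. The cap contains a pyramid of the same height over the simplex, so its height is at most $C\lambda v$. All $d$ points then lie within $C\lambda v$ of $\partial K$, which has probability at most $(C\lambda v)^d$. Thus the expected number of large facets whose cap has measure above $\lambda/\ell$ is at most
$$2\ell^d\sum_{j\ge\lfloor\lambda\rfloor}(C\lambda(j+1)/\ell)^de^{-j/2}\to0 .$$
So w.h.p. the caps of all large facets have height at most $C\lambda^2/\ell$, which gives the inclusion.

*Step 2: The second inclusion.* Fix a ball $B_0$ containing $K$ in its interior, and a facet of $K$. Choose coordinates $(w,z)\in\mathbb R^{d-1}\times\mathbb R$ in which this facet lies in $\{z=0\}$, $K\subset\{z\ge0\}$, and $3Q\times[0,c]\subset K$ for some cube $Q$.

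Fix $M>1$. With probability at least $1-Ce^{-cM}$, there is a pilot point of height at most $M/\ell$ over each of the $2^{d-1}$ corner cubes of $3Q\setminus2Q$. The lower boundary of $K_\ell$ over $2Q$ is then a convex function with values in $[0,M/\ell]$. Consequently each lower facet whose projection meets $Q$ lies on the graph of an affine function $a$ with $|a|\le CM/\ell$ over $B_0$.

With probability at least $1-C/M$, at most $M^2$ pilot points have height below $CM/\ell$. There are then at most $M^{2d}$ such facets. Their projections cover $Q$, so one of them is large when $n$ is large. Its half-space in the definition of $A$ lies in $\{z\ge a(w)+\lambda/\ell\}$, and hence $A\cap B_0\subset\{z\ge0\}$ for large $n$.

Since $M$ and the facet are arbitrary, $A\cap B_0\subset K$ w.h.p. As $A$ is convex and meets $K$, this forces $A\subset K$. $\square$

### 5.2. Uniform distribution on convex sets with a smooth boundary

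Take $X_1$ as the origin and split $\mathbb R^d$ into the $2d$ cones over the facets of $[-1,1]^d$. We describe the construction for the facet $x_d=1$; the others are treated identically. Write points with $x_d>0$ as $x=t(w,1)$, so that $dx=t^{d-1}dt\,dw$. Then $K$ is given by $t\le\rho(w)$, where $\rho$ is positive and as smooth as $\partial K$. Let $(w_i,t_i)$ be the coordinates of the other pilot points. We argue conditionally on $X_1$, and constants may depend on $X_1$. Conclusions that hold in probability then also hold unconditionally.

Partition $[-1,1]^{d-1}$ into cubes $Q$ of side $h$. For each $Q$, let $\hat p_Q$ minimize $\int_{3Q}p$ among polynomials $p$ of degree at most $k$ satisfying $p(w_i)\ge t_i$ for all $w_i\in3Q$. This is a linear programme.

**Lemma 5.2.** *Let $h\to0$ and $\delta:=\log n/(\ell h^{d-1})\to0$. Suppose that on each $3Q$ the function $\rho$ is within $\eta$ of a polynomial of degree at most $k$. Then w.h.p. all $\hat p_Q$ exist and $\sup_{3Q}|\hat p_Q-\rho|\le C(\eta+\delta)$.*

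*Proof.* Choose a polynomial $p_0$ with $0\le p_0-\rho\le2\eta$ on $3Q$. It is feasible. Split each $3Q$ into $M^{d-1}$ equal cubes, with $M$ fixed. By a union bound, w.h.p. each of these contains a $w_i$ with $\rho(w_i)-t_i\le C_M\delta$.

Let $p$ be feasible with $\int p\le\int p_0$, and put $v=p-p_0$. Then $v(w_i)\ge-2\eta-C_M\delta$ at these points. All norms on polynomials of bounded degree are equivalent, so
$$v\ge-2\eta-C_M\delta-C_0\|v\|_\infty/M\quad\text{on }3Q,$$
with $C_0=C_0(d,k)$. For the same reason, and because $\int v\le0$, we have $\|v\|_\infty\le C_0\|v_-\|_\infty$. Taking $M\ge2C_0^2$ gives $\|v\|_\infty\le C(\eta+\delta)$. This bound also shows that the minimum is attained. $\square$

Now take $k=2$ and $h=1/\lceil n^{1/(d+2)}\rceil$, and let $\varepsilon=\varepsilon_n>0$. Put $b_Q(w)=\hat p_Q(w)+\varepsilon|w|^2$. Let $\hat g_Q$ be the least concave majorant of the points $(w_i,t_i-b_Q(w_i))$ with $w_i\in3Q$. Define $\hat\rho=b_Q+\hat g_Q$ on $Q$, and let $A$ be given in this cone by $0\le t\le\hat\rho(w)$. In words, we nearly flatten the boundary, take a convex hull, and bend the result back.

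Let $\omega_n$ be the largest oscillation of the Hessian $D^2\rho$ on a cube $3Q$, over all $2d$ cones.

**Lemma 5.3.** *Let $K\in\mathcal K^2_+$. Suppose that $\lambda\to\infty$, $\lambda\le(\log n)^2$, $\lambda^2\varepsilon\to0$, and that for every interior position of $X_1$,*
$$\omega_n+n^{-1/(d+3)}=o(\varepsilon).\tag{5.1}$$
*Then (C1) holds. If moreover $\lambda=(\log n)^2$ and $\varepsilon=e^{-\sqrt{\log n}}$, then (C2) holds.*

*Proof. Step 1: The inclusion $A\subset K$.* Note that $\log n/(\ell h^{d+1})=o(n^{-1/(d+3)})$. Apply Lemma 5.2 with the Taylor polynomial of $\rho$ and $\eta=C\omega_nh^2$. Equivalence of norms gives, w.h.p. on every $3Q$,
$$\|D^2\hat p_Q-D^2\rho\|\le C\big(\omega_n+\log n/(\ell h^{d+1})\big)\le\varepsilon .$$
Hence $g_Q=\rho-b_Q$ satisfies $-3\varepsilon I\le D^2g_Q\le-\varepsilon I$. It is a concave majorant of the transformed points, so $\hat\rho\le\rho$.

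*Step 2: The size of $K\setminus A$.* For $s\le h$, say that $w$ is *surrounded at scale $s$* if each of the $2^{d-1}$ axis-parallel cubes of side $s$ with a corner at $w$ contains a $w_i$ with $\rho(w_i)-t_i\le\varepsilon s^2$. Then $w$ is a convex combination of these $w_i$, and Taylor's formula for $g_Q$ gives
$$\rho(w)-\hat\rho(w)\le C\varepsilon s^2 .$$

A given $w$ fails to be surrounded with probability at most $2^{d-1}\exp(-c\ell\varepsilon s^{d+1})$. Put $s_0=C(\log n/(\ell\varepsilon))^{1/(d+1)}$, which is $o(h)$. A union bound over a grid of mesh $s_0/2$ shows that w.h.p. every $w$ is surrounded at scale $s_0$. Integrating the tail bound in $s$, and then in $w$, gives
$$|K\setminus A|=O_P\big(\varepsilon(\ell\varepsilon)^{-2/(d+1)}\big)=O_P\big((\lambda^2\varepsilon^{d-1})^{1/(d+1)}N/n\big).$$
This proves (C1).

Finally, $K[C\varepsilon s_0^2]\subset A$ w.h.p. For the stated $\lambda$ and $\varepsilon$ we have $\varepsilon s_0^2=o(r_n/(\log n)^2)$. So (C2) holds with $\tau=r_n/(\log n)^2$. $\square$

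### 5.3. The consistency theorems

**Theorem 5.1.** *If $f_0(K_n)\le(\log n)^d$, use partial resampling with the construction of Section 5.1. Otherwise use that of Section 5.2 with $\lambda=(\log n)^2$ and $\varepsilon=e^{-\sqrt{\log n}}$. This scheme is consistent for $|D_n|$, $H(K,K_n)$ and all $f_k(K_n)$ at every*
$$K\in\mathcal P\cup\bigcup_{\alpha>0}\mathcal K^{2,\alpha}_+ .$$
*At the smooth bodies in this class it is also consistent for all $V_j(K_n)$.*

*Proof.* For a polytope, $\mathrm Ef_0(K_n)=n\mathrm P(X_n\notin K_{n-1})\le CN$ by Lemma B.1, so the first construction is selected w.h.p. For a smooth body $(\log n)^d=o(\sqrt N)$, so the second is selected w.h.p. by Lemma B.3. The estimator therefore agrees w.h.p. with the one that always uses the appropriate construction.

If $K\in\mathcal K_+^{2,\alpha}$, then $\omega_n=O(h^\alpha)$ and (5.1) holds. Now combine Lemmas 5.1 and 5.3 with Theorems 4.1 and 4.2. $\square$

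**Theorem 5.2.** *Let $\mathcal C\subset\mathcal K^2_+$ be $\sigma$-compact. There is a partial resampling scheme that is consistent for $|D_n|$, all $f_k(K_n)$ and all $V_j(K_n)$ at every $K\in\mathcal C$.*

*Proof.* Write $\mathcal C$ as an increasing union of compact sets $\mathcal C_m$. The pairs $(K,o)$ with $K\in\mathcal C_m$ and $o\in K[1/m]$ form a compact set. The corresponding radial functions therefore have equicontinuous second derivatives (Appendix A). On this set $\omega_n\le\omega_{m,n}$, where $\omega_{m,n}\to0$ as $n\to\infty$.

By diagonalization, choose $\varepsilon_n\to0$ with $\omega_{m,n}+n^{-1/(d+3)}=o(\varepsilon_n)$ for each $m$. Put $\lambda=\min(\varepsilon_n^{-1/3},(\log n)^2)$, and apply Lemma 5.3 and Theorem 4.1. $\square$

By the Arzelà–Ascoli theorem, this covers the class of bodies in $\mathcal K^2_+$ whose radial function has second derivatives with modulus of continuity $O(\omega)$, for any prescribed modulus $\omega$.

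## 6. The inconsistency of every scheme on typical smooth convex sets

**Theorem 6.1.** *Let $\hat G_n$ be any sequence of estimators of the distribution of $|D_n|$.*

(i) *If $\hat G_n$ is consistent at $K^0\in\mathcal K^2_+$, then $\sup_{K\in U}\mathcal R_n(K)\to1$ for every neighbourhood $U$ of $K^0$ in $\mathcal K^2_+$.*

(ii) *The bodies in $\mathcal K^2_+$ at which $\hat G_n$ is consistent form a set of the first category. In particular, $\hat G_n$ is inconsistent on a dense subset of $\mathcal K^2_+$.*

*Proof.* We make about $M\sqrt N$ small dents in $K^0$ at random places. They move the mean of $|D_n|$ by many standard deviations, yet they cannot be reliably detected.

*Step 1: The dented bodies.* After an affine change of coordinates, $|K^0|=1$ and the lower boundary of $K^0$ near the origin is a graph $z=g(w)$ with $g(0)=0$, $\nabla g(0)=0$ and $D^2g(0)=I$.

Take a nonzero $\psi\ge0$ in $C_c^\infty((0,1)^{d-1})$ with small $C^2$ norm. For positive definite $\Sigma$ write $\Psi(\Sigma)=(\det\Sigma)^{1/(d+1)}$. The arithmetic–geometric mean inequality and strict concavity give
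$$\Psi(I+D^2\psi)\le\Big(1+\frac{\operatorname{tr}D^2\psi}{d-1}\Big)^{(d-1)/(d+1)}\le1+\frac{\operatorname{tr}D^2\psi}{d+1},$$
where the last inequality is strict if $\operatorname{tr}D^2\psi\neq0$. This trace has integral zero and does not vanish identically. So $\int_{[0,1]^{d-1}}\Psi(I+D^2\psi)=1-4\beta$ with $\beta>0$.

Let $Q_0$ be a small cube centred at 0, let $R\ge1$, and put $b=n^{-1/(d+1)}$ and $h=Rb$. For large $n$, place in $Q_0$ a maximal grid of disjoint cubes $Q_j=y_j+(0,h)^{d-1}$, $1\le j\le J$. For fixed $R$, the number $J$ has order $N$. For $\xi\in\{0,1\}^J$ put
$$g_\xi(w)=g(w)+\sum_j\xi_jh^2\psi((w-y_j)/h).$$
Let $K^\xi$ be obtained from $K^0$ by removing the region between the graphs of $g$ and $g_\xi$. Call $Q_j$ *active* if $\xi_j=1$, and write $|\xi|=\sum_j\xi_j$.

Since $\|g_\xi-g\|_{C^2}\le\|\psi\|_{C^2}$, we can fix $\psi$ so small that all $K^\xi$ lie in $U$ and have common positive upper and lower bounds on their principal curvatures. We then fix $Q_0$ so small that on every active cube
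$$\int_{Q_j}\big(\Psi(D^2g_\xi)-\Psi(D^2g)\big)\,dw\le-3\beta h^{d-1}.\tag{6.1}$$
The constants in Steps 2 and 3 do not depend on $R$ or $\xi$.

*Step 2: Reduction to vertical gaps.* Write $\theta(K)=n\mathrm E_K|D_n|$. Let $S_n$ be uniform on $K^0$ and put $P_\xi=\operatorname{conv}(S_n\cap K^\xi)$. The points $S_n\cap K^\xi$ can be completed to a uniform sample of size $n$ from $K^\xi$. Hence $\theta(K^\xi)\le n\mathrm E|K^\xi\setminus P_\xi|$, with equality for $\xi=0$.

For $w\in2Q_0$, let $\Gamma_\xi(w)$ be the vertical distance from $(w,g_\xi(w))$ to $P_\xi$, taken as 0 if the vertical line misses $P_\xi$. Put $\gamma_\xi=b^{-2}\mathrm E\Gamma_\xi$.

Fix a small $\eta>0$. Except with probability $O(e^{-cn})$, we have $P_\xi\supset K^0[\eta]$. A point of $P_0\setminus P_\xi$ then lies in a cap of $K^0$ that misses $K^0[\eta]$ and contains a removed sample point. This cap has diameter $O(\sqrt\eta)$. So for small $\eta$ both $P_0\setminus P_\xi$ and $K^0\setminus K^\xi$ lie over $2Q_0$ and below $P_\xi$, and the two missed sets agree elsewhere. Since $nb^2=N$,
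$$\theta(K^\xi)-\theta(K^0)\le N\int_{2Q_0}(\gamma_\xi-\gamma_0)\,dw+o(1).\tag{6.2}$$

*Step 3: The effect of the dents.* Summing over the possible lower facets above $w$ gives
$$\gamma_\xi(w)=\binom nd\int_{(K^\xi)^d}\mathbf 1\{w\in\operatorname{conv}(w_1,\dots,w_d)\}\,\frac{a(w)-g_\xi(w)}{b^2}\,(1-|L|)^{n-d}\,dx_1\cdots dx_d.\tag{6.3}$$
Here $x_i=(w_i,z_i)$, the function $a$ is affine with $a(w_i)=z_i$, and $L=K^\xi\cap\{z\le a\}$. The cap $L$ contains all $x_i$ and the boundary point $(w,g_\xi(w))$.

If $n|L|\le T$, then $L$ has diameter at most $CT^{1/(d+1)}b$ and height at most $CT^{2/(d+1)}b^2$ (Appendix A). The latter bound also holds for $a(w)-g_\xi(w)$. Moreover, all $x_i$ lie in a set of volume $CT/n$ determined by $\xi$, $w$ and $T$. Summing over unit intervals of $n|L|$, we find that
$$\text{the part of (6.3) with }n|L|>T\text{ is at most }Ce^{-T/3}.\tag{6.4}$$
This has two consequences.

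First, suppose $w$ is at distance at least $rb$ from all active cubes. A cap in (6.3) with $n|L|\le cr^{d+1}$ stays away from the dents. By convexity, its half-space cuts the same cap from $K^\xi$ and from $K^0$. Thus (6.4) gives
$$|\gamma_\xi(w)-\gamma_0(w)|\le Ce^{-cr}.\tag{6.5}$$

Second, there is a constant $c_d>0$ such that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \sup_{\xi,\ w\in Q_0}\big|\gamma_\xi(w)-c_d\Psi(D^2g_\xi(w))\big|=0.\tag{6.6}$$
To prove this, consider any sequence of $(R,n,\xi,w)$ with $R\to\infty$, $Rb\to0$ and $D^2g_\xi(w)\to\Sigma$. Centre the coordinates at $w$, subtract the tangent plane, and divide horizontal lengths by $b$ and vertical lengths by $b^2$. Volumes are multiplied by $n$. The new boundary function has Hessian
$$D^2g_\xi(w+by)=\Sigma+O(|y|/R)+o(1)$$
on bounded sets of $y$, so it converges locally uniformly to $y^\top\Sigma y/2$.

By (6.4) and dominated convergence, (6.3) tends to the corresponding integral over this paraboloid, with weight $e^{-|L|}/d!$. Let $c_d\in(0,\infty)$ be its value for $\Sigma=I$. The substitution $(y,z)\mapsto(s\Sigma^{1/2}y,s^2z)$ with $s^{d+1}(\det\Sigma)^{1/2}=1$ preserves volume. It shows that the general value is $c_ds^{-2}=c_d\Psi(\Sigma)$. A subsequence argument gives (6.6).

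By (6.1) and (6.6), for large $R$ and then large $n$, each active cube contributes at most $-2\beta c_dR^{d-1}$ to the right side of (6.2). By (6.5), the rest of $2Q_0$ contributes at most $CR^{d-2}|\xi|$. We can therefore fix $R$ so that, uniformly in $\xi$,
$$\theta(K^\xi)\le\theta(K^0)-|\xi|+o(1).\tag{6.7}$$

*Step 4: Contiguity.* Fix $M>0$ and let the $\xi_j$ be independent Bernoulli variables with mean $p=M\sqrt N/J$. Each dent has volume $v/n$, where $v=R^{d+1}\int\psi$. The likelihood ratio of a sample from $K^\xi$ with respect to one from $K^0$ is $Z_\xi=|K^\xi|^{-n}\mathbf 1\{S_n\subset K^\xi\}$.

If $\xi$ and $\xi'$ have $m$ active cubes in common, then $|K^\xi\cap K^{\xi'}|\le|K^\xi||K^{\xi'}|+mv/n$. Hence, for large $n$,
$$\mathrm E_{K^0}Z_\xi Z_{\xi'}=\Big(\frac{|K^\xi\cap K^{\xi'}|}{|K^\xi||K^{\xi'}|}\Big)^n\le e^{2vm}.$$
The likelihood ratio of the mixture thus has second moment at most $(1+p^2e^{2v})^J$. This is bounded in $n$, because $Jp^2=M^2N/J$. By the Cauchy–Schwarz inequality, events whose probability tends to 0 under $K^0$ also have probability tending to 0 under the mixture.

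*Step 5: Proof of* (i). By (3.3) and Lemma B.2, $\operatorname{var}(n|D_n|)\le C_1N$ under every $K^\xi$, with $C_1$ independent of $M$. Put
$$x_n=\frac{\theta(K^0)-M\sqrt N/3}{n},\qquad \delta=\frac{9C_1}{M^2}.$$
Chebyshev's inequality gives $G_{n,K^0}(x_n)\le\delta$. Also $|\xi|\ge\frac34M\sqrt N$ w.h.p., and for such $\xi$ it gives $G_{n,K^\xi}(x_n)\ge1-\delta$ for large $n$, by (6.7).

Consistency at $K^0$ implies $\hat G_n(x_n)\le2\delta$ w.h.p. under $K^0$, and so also under the mixture. The average of $\mathcal R_n(K^\xi)$ over $\xi$ is therefore at least $1-3\delta-o(1)$. Since $M$ is arbitrary, (i) follows.

*Step 6: Proof of* (ii). Fix $n$. The distribution of $S_n$ is continuous in $K$ in total variation, and $G_{n,K}$ is weakly continuous in $K$. The Kolmogorov distance is lower semicontinuous under weak convergence. By Fatou's lemma, $\mathcal R_n$ is lower semicontinuous. So the sets
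$$\mathcal F_m=\{K\in\mathcal K^2_+:\mathcal R_n(K)\le1/2\text{ for all }n\ge m\}$$
are closed. A body at which $\hat G_n$ is consistent belongs to some $\mathcal F_m$, and by (i) it is not an interior point. All such bodies therefore lie in $\bigcup_m\partial\mathcal F_m$, a countable union of nowhere dense sets. The last assertion holds because $\mathcal K^2_+$ is a Baire space. $\square$

**Remark 6.1.** Theorem 6.1 concerns the missed volume only. We do not know whether $C^2$ smoothness suffices for the Hausdorff distance. The consistency in Theorem 5.1 is pointwise in $K$, and for the missed volume part (i) shows that it cannot be uniform on any $C^2$ neighbourhood. Our tuning sequences were chosen for the proofs, and we make no claim about their performance in small samples.

## 7. Two examples

**Example 7.1** (confidence sets). Let $K$ be as in Theorem 5.1, let $0<a<1$, and let $\hat r$ be the conditional $(1-a)$-quantile of $H(\hat K,K_n^*)$. Then
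$$\mathrm P(K_n\subset K\subset K_n+\hat rB)\to1-a .$$
Indeed, the largest atom of $G_{n,K}$ tends to 0 by (4.4). So $G_{n,K}(H(K,K_n))$ is asymptotically uniform on $[0,1]$, and by consistency so is $\hat G_n(H(K,K_n))$. In the same way, adding quantiles of $\hat V-|K_n^*|$ to $|K_n|$ gives asymptotically exact confidence intervals for $|K|$.

**Example 7.2** (the perimeter difference and its analogues). To treat $V_j(K)-V_j(K_n)$ for $j<d$, we also need to estimate $V_j(K)$, and we assume more smoothness. Let $K\in\mathcal K^2_+$ have $C^{d+4}$ boundary. Use Lemma 5.2 with $k=d+3$ and $h$ of order $n^{-1/(2d+3)}$. Let $\tilde K$ be the closed convex hull of the star-shaped set bounded by the $\hat p_Q$. Then
$$H(\tilde K,K)=O_P\big(n^{-(d+4)/(2d+3)}(\log n)^3\big)=o_P(\sqrt N/n).$$
Intrinsic volumes are locally Lipschitz for $H$, so $n(V_j(\tilde K)-V_j(K))=o_P(\sqrt N)$. The proof of Theorem 4.1 now shows that $V_j(\tilde K)-V_j(K_n^*)$, with $K_n^*$ from Theorem 5.1, gives a consistent estimator of the distribution of $V_j(K)-V_j(K_n)$. For $d=2$ and $j=1$ this is half the perimeter difference.

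## Appendix A. Basic definitions and facts

A sequence in $\mathcal K^2_+$ converges to $K$ if the radial functions about an interior point of $K$ converge in $C^2(S^{d-1})$. By the implicit function theorem the choice of the point is immaterial, and the radial function of $K$ about $o$ depends continuously in $C^2$ on $(K,o)$. The space $\mathcal K^2_+$ is locally homeomorphic to an open subset of a Banach space, so it is a Baire space.

By Blaschke's rolling theorems (see Schneider (2014)), at each boundary point a body $K\in\mathcal K^2_+$ has an inscribed and a circumscribed tangent ball of fixed radii. Hence a cap of height $t$ has diameter at most $C\sqrt t$ and volume between $ct^{(d+1)/2}$ and $Ct^{(d+1)/2}$. The normals of two intersecting caps of height at most $t$ differ by at most $C\sqrt t$. These constants depend only on $d$ and the bounds on the principal curvatures.

A convex surface has area at most $Cs^{d-1}$ inside a ball of radius $s$. By the coarea formula, the points of such a ball whose signed distance from the boundary of a convex body lies in an interval of length $t$ have volume at most
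$$Cts^{d-1}.\tag{A.1}$$

## Appendix B. Some lemmas

In Lemmas B.1–B.3, $K\in\mathcal P\cup\mathcal K^2_+$. Let $u(x)=F(K\cap(2x-K))$ be the measure of the Macbeath region at $x$. The first two lemmas follow the methods of Bárány and Larman (1988) and Bárány and Reitzner (2010).

**Lemma B.1.** (i) $\mathrm P(x\notin\operatorname{int}K_m)\le2^de^{-cmu(x)}$, *and the same holds for $\Pi_m$.*

(ii) *Fix $a,p>0$ and put $\Lambda(x)=n\int e^{-anu((x+y)/2)}F(dy)$. Then*
$$n\int e^{-anu(x)}(1+\Lambda(x))^pF(dx)\le CN .$$

(iii) *W.h.p. every cap disjoint from $\operatorname{int}K_n$ has $F$-measure at most $C\log N/n$.*

*Proof.* (i) By John's theorem, $K\cap(2x-K)$ contains an ellipsoid centred at $x$ of measure at least $cu(x)$. If each of its $2^d$ open orthants contains a sample point, then $x$ is interior to the hull.

(ii) We first show that for $s,T>0$,
$$nF(u\le s/n)\le CN\max(s,s^{1/(d+1)}),\qquad F\{y:u(\tfrac{x+y}2)\le T\}\le CT\Big(1+\log_+\frac T{u(x)}\Big)^{d-1}.\tag{B.1}$$

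Let $K\in\mathcal K^2_+$ and $\delta(x)=\operatorname{dist}(x,\partial K)$. The tangent balls and the concavity of $\delta$ give
$$u\ge c\delta^{(d+1)/2},\qquad \delta(\tfrac{x+y}2)\ge c\big(|x-y|^2+\delta(y)\big).$$
Both bounds in (B.1) now follow from (A.1).

Let $K=\bigcap_j\{a_j\ge0\}$ be a polytope, with $a_j$ affine. For each $d$-set $J$ of indices with linearly independent gradients, put $\pi_J=\prod_{j\in J}a_j$. The Macbeath region is $x+\{y:|\langle v_j,y\rangle|\le1\text{ for all }j\}$, where $v_j=\nabla a_j/a_j(x)$. It is contained in the parallelotope defined by any $J$. If $J$ maximizes $|\det(v_j)_{j\in J}|$, Cramer's rule shows that it contains that parallelotope shrunk by $1/d$. Hence
$$c\min_J\pi_J\le u\le C\min_J\pi_J .$$
In the coordinates $t_j=a_j$, $j\in J$, this gives $F(u\le T)\le CT(1+\log_+(1/T))^{d-1}$, which implies the first bound. For the second, note that $a_j(\frac{x+y}2)\ge s_j:=a_j(x)/2$, and that $\{t:t_j\ge s_j,\ \prod t_j\le T\}$ has volume at most $T\log_+^{d-1}(T/\prod s_j)$.

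The second bound in (B.1) gives $\Lambda(x)\le C(1+\log_+(1/(nu(x))))^{d-1}$. Splitting the integral over the sets $\{2^{k-1}<nu\le2^k\}$, $k\in\mathbb Z$, and using the first bound proves (ii).

(iii) A cap of measure at least $t$ contains an ellipsoid of measure $ct$, and $u\ge c't$ on the concentric ellipsoid of half the size. By Markov's inequality, (i) and (ii), the probability that some such cap misses $\operatorname{int}K_n$ is at most
$$\frac Ct\int_{u\ge c't}e^{-cnu}\,dF\le\frac{CN}{nt}e^{-c''nt}.$$
Take $t=C\log N/n$ with $C$ large. $\square$

**Lemma B.2.** *Let $\phi$ be $n|\cdot|$ or $f_k$, or $nV_j$ if $K\in\mathcal K^2_+$. Then $\Delta=|\phi(K_n)-\phi(K_{n-1})|$ satisfies $\mathrm E\Delta^p\le CN/n$ for $p=2,4$. For smooth bodies, $C$ depends only on $d$ and the bounds on the principal curvatures.*

*Proof.* Put $x=X_n$ and $P=K_{n-1}$, and let
$$W=\{y\in K:\tfrac{x+y}2\notin\operatorname{int}P\},\qquad M=\#\{i<n:X_i\in W\}.$$
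We claim that
$$\Delta\le C\,\mathbf 1\{x\notin P\}\,(1+nF(W)+M)^d.\tag{B.2}$$

For the volume, this follows from $K_n\setminus P\subset W$.

For $f_k$, both polytopes are almost surely simplicial. A face belonging to only one of them either contains $x$ or lies in a facet of $P$ whose hyperplane separates $x$ from $P$. In both cases its vertices other than $x$ lie in $W$, which gives (B.2).

For $V_j$, Steiner's formula and monotonicity reduce the claim to $|(K_n+B)\setminus(P+B)|\le C|W|$. Write a point of this difference as $y+se$, where $y$ is its nearest point in $P$, $|e|=1$ and $s>1$. Then $\langle x,e\rangle>h_P(e)$. So the cap $K\cap\{\langle\cdot,e\rangle\ge h_P(e)\}$ contains $x$ and $y$ and lies in $W$. Its height is at most $t=C|W|^{2/(d+1)}$, and $s\le1+t$. By Appendix A, all points $y+se$ of this form lie in one ball of radius $C\sqrt t$. Now (A.1) bounds their volume by $Ct^{(d+1)/2}\le C|W|$.

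Condition on $x$ and fix an integer $m\ge1$. Both $\mathrm E(nF(W))^m$ and the $m$th factorial moment of $M$ are at most
$$n^m\int\mathrm P\big(\tfrac{x+y_i}2\notin\operatorname{int}K_{n-1-m}\text{ for all }i\le m\big)\,F^m(dy).$$
Bound the joint probability by the geometric mean of the individual ones and use Lemma B.1(i). This gives the bound $C\Lambda(x)^m$ for a sufficiently small $a>0$. The result follows from (B.2), the Cauchy–Schwarz inequality given $x$, and Lemma B.1(i), (ii). $\square$

**Lemma B.3.** *For $\phi$ as in Lemma B.2 and any $\delta_n\to0$,*
$$\sup_x\mathrm P(|\phi(K_n)-x|\le\delta_n\sqrt N)\to0 .$$

*Proof.* The results quoted in Section 2 give this for smooth $K$, and for polytopes with $\Pi_n$ in place of $K_n$. It remains to couple $K_n$ and $\Pi_n$ so that they agree w.h.p.

Let $W_n=\{u\le C\log n/n\}$, so that $F(W_n)\to0$. For large $C$, Lemma B.1(i) shows that in both models the expected number of vertices outside $W_n$ tends to 0. The numbers of points in $W_n$ are binomial and Poisson with the same mean. Their total variation distance is at most $F(W_n)$ (Barbour and Hall (1984)). Given these numbers, the points are i.i.d. uniform on $W_n$ in both models, which provides the coupling. $\square$

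**Lemma B.4.** *Let $T'$ be independent of $S_n$, with distribution function $G_n$, and let $\hat G_n(x)=\mathrm P(T^*\le x\mid S_n)$. If (4.1) holds, then $\mathrm E\sup_x|\hat G_n(x)-G_n(x)|\to0$.*

*Proof.* Let $\delta_n$ be the supremum in (4.1). Then $\mathrm E|\hat G_n(x)-G_n(x)|\le\delta_n$ for each $x$, and likewise for left limits. Apply these bounds at the $j/m$-quantiles of $G_n$, $0<j<m$. Monotonicity gives $\mathrm E\sup_x|\hat G_n-G_n|\le1/m+2m\delta_n$. Let $n\to\infty$ and then $m\to\infty$. $\square$
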